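\documentclass[11pt,reqno]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Tab}{\mathsf{P}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\ce}[1]{\lceil #1\rceil}

\title{Many sources and one GUE matrix at the\\ Sepp\"al\"ainen-Johansson transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We consider the Sepp\"al\"ainen-Johansson model with Bernoulli$(1/2)$ weights in the window where it passes from order to disorder, and we let the source move along a horizontal line as well as the target. We show that the joint limit law of the passage times from finitely many sources is given by an explicit function of the eigenvalues of the minors of a single infinite GUE matrix. Moving the source acts on these eigenvalues by an invertible, measure-preserving jeu de taquin. As a consequence, a nearest-neighbour rule selects from the extreme eigenvalues of the minors a set with exactly the law, at time one, of coalescing Brownian motions started from every point of the line.
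\end{abstract}

\section{Introduction}

The Sepp\"al\"ainen-Johansson (SJ) model \cite{Sep,Joh} is a directed first-passage percolation on $\Z^2$ in which only horizontal steps are charged. Take independent Bernoulli$(1/2)$ variables $B_{i,j}$. The step $(i,j)\to(i+1,j)$ costs $B_{i,j}$ and the step $(i,j)\to(i,j+1)$ is free. Write $F(i,j;i',j')$ for the least cost of an up-right path from $(i,j)$ to $(i',j')$.

Sepp\"al\"ainen proved that $F(0,0;\fl{\kappa n},n)/n\to(\sqrt\kappa-1)_+^2/2$. The diagonal therefore separates directions in which travel is asymptotically free from directions in which its cost is linear. Close to the diagonal the cost is of order one, and the natural quantity is
$$\mathcal F_n(x,y)=F\big(\fl{\sqrt{2n}\,x},0;\;n+\fl{\sqrt{2n}\,y},n\big),\qquad x,y\in\R .$$

The case of one source is well understood. The study of the one-point law goes back to Gravner, Tracy and Widom \cite{GTW}. Let $\G=(W+W^*)/\sqrt2$, where $W$ is an infinite matrix of independent standard complex Gaussians, and let $\G_a$ be its top-left $a\times a$ minor. Rahman \cite[Theorem 5]{Rah} showed that
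\begin{equation}\label{eq:rahman}
\lim_n\PP\big(\mathcal F_n(0,y_i)\ge a_i,\ 1\le i\le m\big)=\PP\big(\lambda_{\max}(\G_{a_i})\le y_i,\ 1\le i\le m\big).
\end{equation}
Ransford, Vet\H o and Vir\'ag \cite{RVV}, building on \cite{VV}, proved that the whole model converges to a directed metric defined from the Brownian web, the Brownian web landscape. They also obtained Fredholm determinant formulas for the evolution of a single initial profile.

Formula \eqref{eq:rahman} involves one source, and it uses one eigenvalue of each minor. By translation invariance every other source has a GUE matrix of its own, but \eqref{eq:rahman} does not say how these matrices are related. We ask whether they are needed at all. \emph{Do the unused eigenvalues of the minors of $\G$ already contain the passage times from the other sources?}

We prove that they do, by an explicit rule. Sources to the right of the origin are read off at the upper edge of the spectrum, and sources to the left at the lower edge. The rule also has a consequence that does not mention percolation. The GUE minor process is determinantal and is not translation invariant, yet it contains, as a deterministically chosen subset, the stationary Pfaffian process of coalescing Brownian motions.

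The closest earlier result belongs to the disordered phase. Dauvergne, Ortmann and Vir\'ag \cite{DOV} constructed the Airy sheet from the Airy line ensemble; see \cite{DV,DS} for later reconstructions from that ensemble. For sources $x>0$ we follow their plan, which is to use the invariance of passage times under the Robinson-Schensted (RS) map \cite{NY,BBO,DOV} and then to locate the optimal paths deep in the line ensemble. The estimate that locates the paths here, and the treatment of sources $x<0$, require different arguments. Romik and \'Sniady \cite{RS,RS2} studied jeu de taquin as a measure-preserving map on infinite Plancherel tableaux, and bumping routes in those tableaux are studied in \cite{MMS}. Our main estimate starts from a mean and variance formula of Marciniak and \'Sniady \cite{MS}. Finally, Warren \cite{War} found a duality between the transition laws of interlaced and of coalescing Brownian motions. Theorem \ref{thm:forest} below is instead a pathwise statement about the eigenvalues of one matrix.

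\section{Results}

For $k,r\ge1$, let $T(k,r)$ be the eigenvalue of $\G_{k+r-1}$ that is the $k$-th largest, and hence the $r$-th smallest. By interlacing, almost surely
$$T(k+1,r)<T(k,r)<T(k,r+1).$$
The $k$-th \emph{row} of $T$ is $R_k=\{T(k,r):r\ge1\}$, so $R_1$ consists of the numbers $\lambda_{\max}(\G_a)$ in \eqref{eq:rahman}. The \emph{mirror image} of an array $S$ is $S^*(k,r)=-S(r,k)$. Thus $T^*$ is the array of $-\G$.

Stacked from top to bottom, the rows $R_k,\dots,R_1$ form a Young tableau with real entries. For $x>0$, erase from this tableau all entries smaller than
$$\theta_k(x)=T\big(k,\ce{x\sqrt k}\big),$$
and rectify what remains by jeu de taquin (Section \ref{sec:prel} gives an equivalent definition). Call the result $T^{x,k}$, with the rows again numbered from the bottom. Define, entry by entry,
\begin{equation}\label{eq:Tx}
T^x=\lim_{k\to\infty}T^{x,k}\quad(x>0),\qquad T^0=T,\qquad T^x=\big((T^*)^{-x}\big)^*\quad(x<0).
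\end{equation}

\begin{theorem}\label{thm:main}
For each fixed $x\in\R$, the array $T^x$ exists almost surely, and $T^x-x$ has the law of $T$. For real numbers $x_i,y_i$ and integers $a_i\ge1$,
$$\lim_n\PP\big(\mathcal F_n(x_i,y_i)\ge a_i,\ 1\le i\le m\big)=\PP\big(T^{x_i}(1,a_i)\le y_i,\ 1\le i\le m\big).$$
\end{theorem}

In other words, $\mathcal F_n$ converges in finite-dimensional distributions to
$$\mathcal F(x,y)=\#\{a:T^x(1,a)\le y\}.$$
This can be computed without tableaux. For fixed $x>0$ and $y$, Greene's theorem shows that, almost surely for all large $k$, $\mathcal F(x,y)$ is the largest number of disjoint sequences $\theta_k(x)\le c_k<\dots<c_1<y$ with $c_l\in R_l$.

The process $\mathcal F(x,y)$ has the finite-dimensional distributions of the Brownian web landscape $\mathcal B(x,0;y,1)$. Indeed, \cite[Theorem 2.3]{RVV} gives a coupling in which $\liminf_n\mathcal F_n(x,y)\ge\mathcal B(x,0;y,1)$, and the one-point laws of $\mathcal F$ and $\mathcal B$ agree \cite{Rah,RVV}. We do not use this identification.

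\begin{corollary}\label{cor:flow}
The maps $\Phi_x(T)=T^x-x$ preserve the law of the GUE minor process. For fixed $x,x'\in\R$ we have $\Phi_{x'}\circ\Phi_x=\Phi_{x+x'}$ almost surely. In particular, $\Phi_{-x}$ is the inverse of $\Phi_x$.
\end{corollary}

The corner entry $T^x(1,1)$ has a much simpler description. Join each point of $R_{k+1}$ to the nearest point of $R_k$ on its right. This produces a forest whose roots are the largest eigenvalues of the minors. An \emph{upper branch} is an infinite path in this forest. It is thus a sequence $\gamma(k)=T(k,\rho(k))$, $k\ge1$, with
$$\gamma(k)=\min\{c\in R_k:c>\gamma(k+1)\}.$$
Its \emph{root} is $\gamma(1)$, and its \emph{slope} is $\lim_k\rho(k)/\sqrt k$ when this limit exists. A \emph{lower branch} is the negative of an upper branch of $T^*$, and its root and slope are negated as well. The root of a lower branch is the smallest eigenvalue of some minor. Let $\mathcal X$ be the set of roots of all branches, upper and lower.

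Consider coalescing standard Brownian motions started at time zero from every point of $\R$, and let $\phi(x)$ be the position at time one of the motion started from $x$. The set occupied at time one is $\phi(\Q)$, and it is locally finite \cite{Arr}.

\begin{theorem}\label{thm:forest}\leavevmode
\begin{enumerate}
\item[(a)] Almost surely, every branch has a finite slope.
\item[(b)] For each fixed $x\in\R$, almost surely there is a branch of slope $x$, and every such branch has root $T^x(1,1)$.
\item[(c)] The process $x\mapsto T^x(1,1)$ has the finite-dimensional distributions of $\phi$.
\item[(d)] Almost surely $\mathcal X=\{T^x(1,1):x\in\Q\}$. Hence $\mathcal X$ has the law of $\phi(\Q)$.
\end{enumerate}
\end{theorem}

Together with the results of Tribe and Zaboronski \cite{TZ}, this connects two classical matrix ensembles.

\begin{corollary}\label{cor:pf}
The set $\mathcal X$ is a translation-invariant Pfaffian point process of intensity $1/\sqrt\pi$. For $y_1<\dots<y_{2m}$,
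$$\PP\big(\mathcal X\cap(y_{2i-1},y_{2i})=\emptyset,\ 1\le i\le m\big)=\operatorname{Pf}\Big[\operatorname{erfc}\frac{y_j-y_i}{2}\Big]_{1\le i<j\le 2m}.$$
If each point of $\mathcal X/\sqrt2$ is kept independently with probability $1/2$, the result has the law of the $N\to\infty$ limit of the real eigenvalues of an $N\times N$ matrix of independent real standard Gaussians.
\end{corollary}

\section{Preliminaries}\label{sec:prel}

We use two standard facts about $\G$. First, the entries $T(k,r)$ with $k+r\le a+1$ have a joint density on the set of interlacing arrays, proportional to
\begin{equation}\label{eq:guedensity}
\prod_{k<l\le a}(t_k-t_l)\prod_{k\le a}e^{-t_k^2/2},\qquad t_k=T(k,a+1-k);
\end{equation}
see \cite{Bar}. In particular, all entries of $T$ are almost surely distinct. Second, for every $\epsilon>0$ there are $c,C>0$ such that, with probability at least $1-Ce^{-ca}$,
\begin{equation}\label{eq:edge}
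\G_a\text{ has no eigenvalue below }-(2+\epsilon)\sqrt a\text{ and at least }ca\text{ below }-(2-\epsilon)\sqrt a;
\end{equation}
see \cite[Chapter 2]{AGZ}. Consequently, for fixed $\alpha,\eta>0$,
\begin{equation}\label{eq:edge2}
\PP\big(|T(k,r)+2\sqrt k|\ge2\eta\sqrt k\big)\le Ce^{-ck},\qquad 1\le r\le\ce{\alpha\sqrt k}.
\end{equation}
So almost surely $\theta_k(x)\to-\infty$ and every column of $T$ tends to $-\infty$. By symmetry, every row tends to $+\infty$.

An \emph{environment} $A=(A_n,\dots,A_1)$ is a list of disjoint subsets of $\R$, called lines, each with finitely many points below any given level. A \emph{chain} is an increasing sequence of points, possibly empty, taken from lines with strictly decreasing indices. It is \emph{full} if it misses no line. Let $\delta_r(A;s,t)$ be the least total number of lines missed by $r$ disjoint chains contained in $[s,t)$, and put $\delta_r(A;t)=\delta_r(A;-\infty,t)$.

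The \emph{word} of a finite environment lists $A_1$ in increasing order, then $A_2$, and so on. Its decreasing subsequences are the chains. Let $\Tab(A)$ be its RS insertion tableau. We number the rows of this tableau $n,n-1,\dots,1$ from the top and write $\Tab(A)(k,r)$ for the entry in row $k$ and column $r$, with the value $+\infty$ for a missing box. The tableau is itself an environment, whose lines are its rows.

Deleting the points of $A$ above some level deletes the same entries from $\Tab(A)$, so $\Tab$ is also defined for infinite environments. Rectifying a skew tableau gives the insertion tableau of its word, so
$$T^{x,k}=\Tab\big(R_k\cap[\theta_k(x),\infty),\dots,R_1\cap[\theta_k(x),\infty)\big).$$

Greene's theorem says that the number of boxes in the first $r$ columns (respectively, the top $r$ rows) of an insertion tableau is the largest size of a union of $r$ decreasing (respectively, increasing) subsequences. Moreover, a word is Knuth equivalent to the word of its tableau, and Knuth equivalence is preserved by restriction to an interval of letters; see \cite[Chapters 2 and 3]{Ful}. These facts give
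\begin{align}
\delta_r(A;t)&=\#\{(k,i):i\le r,\ \Tab(A)(k,i)\ge t\},\label{eq:greene}\\
\delta_r(A;s,t)&=\delta_r(\Tab(A);s,t).\label{eq:isom}
\end{align}
For an array $S$ with infinitely many rows, we define $\delta_r(S;t)=\#\{(k,i):i\le r,\ S(k,i)\ge t\}$.

Suppose that all lines of $A$ are infinite and that $u$ is not a point of $A$. The \emph{route} of $u$ is defined by $\gamma(n+1)=u$ and $\gamma(k)=\min\{c\in A_k:c>\gamma(k+1)\}$. It is the leftmost full chain to the right of $u$, and it is nondecreasing in $u$. In a tableau it is the bumping route of $u$, and its column index weakly decreases as $k$ decreases.

Let $P$ be a tableau with $n$ infinite rows of positive entries, and let $P_{<z}$ consist of its entries below $z$. Row insertion of $u\in(0,z)$ into $P_{<z}$ creates a new box. This is the first box on the route of $u$ in $P$ whose entry is at least $z$; if there is no such box, it is the box $(0,1)$ below the first column. The column of the new box is therefore nondecreasing in $u$ and nonincreasing in $z$. So there is a \emph{threshold} $\xi_r(z)\in(0,z]$, nondecreasing in $z$, such that the new box lies in the first $r$ columns exactly when $u<\xi_r(z)$.

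For a Young diagram $\nu$, we write $\nu_1\ge\nu_2\ge\cdots$ for the row lengths from the top and $\nu'_1\ge\nu'_2\ge\cdots$ for the column lengths. The content of the $j$-th box from the top in column $i$ is $i-j$. Kerov's transition measure gives to the content $c$ of an addable box $\square$ the mass $\mu_\nu(c)=\operatorname{Hook}(\nu)/\operatorname{Hook}(\nu+\square)$, where $\operatorname{Hook}$ is the product of the hook lengths. It satisfies
\begin{equation}\label{eq:kerov}
\sum_c\frac{\mu_\nu(c)}{b-c}=0\quad\text{if $b$ is the content of a removable box};
\end{equation}
see \cite{Ker} or \cite[Section 2.2]{MS}. Suppose that $P_{<z}$ is uniformly distributed among the tableaux of shape $\nu$ with entries in $(0,z)$. Let $J$ be the set of contents of the addable boxes in the first $r$ columns. Marciniak and \'Sniady \cite[Theorem 3.1 and Example 3.2]{MS} proved that
\begin{equation}\label{eq:MS}
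\E\,\xi_r(z)=z\sum_{c\in J}\mu_\nu(c),\qquad
\operatorname{Var}\xi_r(z)=z^2\sum_{c\in J,\ c'\notin J}\frac{\mu_\nu(c)\mu_\nu(c')}{c'-c+1}.
\end{equation}

We now attach environments to the SJ model. Let $Q=[i_1,i_2)\times[j_1,j_2)$ be a rectangle in $\Z^2$ of height $h=j_2-j_1$, possibly with $i_2=\infty$. For $1\le k\le h$, line $k$ of its environment has a point at $i+1-k/(h+1)$ for each $i\in[i_1,i_2)$ with $B_{i,j_2-k}=1$. The fractional parts only break ties: chains are the sequences of ones along which $j$ increases strictly and $i$ increases weakly. For finite $Q$ we write $\delta_r(Q)$ for the value of $\delta_r$ over the whole line.

The \emph{Bernoulli environment} is that of $[0,\infty)\times[0,n)$. The \emph{Poisson environment} consists of $n$ independent Poisson processes of rate one on $(0,\infty)$. Limits like the next one are known for tilings \cite{JN,OR}. We include a proof of the form we need.

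\begin{lemma}\label{lem:corner}
Let $P$ be the tableau of the Bernoulli environment and $\sigma=\sqrt{2n}$, or the tableau of the Poisson environment and $\sigma=\sqrt n$. Then $(P-n)/\sigma\to T$ in finite-dimensional distributions.
\end{lemma}

\begin{proof}
Let the weights be Bernoulli$(p)$, and put $t(k,r)=\ce{P(k,r)}$. Let $d_n(\nu)$ be the number of semistandard tableaux of shape $\nu$ with entries at most $n$. By the dual RSK bijection \cite[Section 7.14]{Sta}, for an integer $z$, the entries $t(k,r)\le z$ form any given row-strict tableau of shape $\nu$ with probability
\begin{equation}\label{eq:law}
p^{|\nu|}(1-p)^{nz-|\nu|}\,d_n(\nu).
\end{equation}
As in \cite{KOR}, encode this tableau by the $n$ disjoint paths $Y_k(z)=k-1+\#\{r:t(k,r)\le z\}$. By Weyl's formula, \eqref{eq:law} is their weight as independent Bernoulli$(p)$ walks multiplied by $\det\big[\binom{Y_k(z)}{j}\big]_{1\le k\le n,\,0\le j<n}$.

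Fix $a\le n$, prescribe the $t(k,r)$ with $k+r\le a+1$, and put $t_k=t(k,a+1-k)$. This prescribes each path $k\le a$ until it first reaches height $a$, at time $t_k$. The remaining pieces of the paths start from
$$(t_1,a),\dots,(t_a,a),(0,a),\dots,(0,n-1),$$
and their only constraint is to be disjoint. Take $z>t_1$ and sum over these pieces with the Lindstr\"om-Gessel-Viennot and Cauchy-Binet formulas. The result is $\det\big[\E\binom{Z_k}{j}\big]$, where $Z_k$ is the position at time $z$ of a free walk from the $k$-th starting point.

For a starting point $(t,y)$, this expectation is the coefficient of $u^j$ in $(1+u)^y(1+pu)^{z-t}$. Dividing all these series by $(1+u)^a(1+pu)^z$ leaves the determinant unchanged. The last $n-a$ series then become monic polynomials of degrees $0,\dots,n-a-1$. What remains, up to sign, is the $a\times a$ determinant of the coefficients of $u^{n-a},\dots,u^{n-1}$ in $(1+pu)^{-t_k}$. The coefficient of $u^j$ in $(1+pu)^{-t}$ is $(-p)^j\,t(t+1)\cdots(t+j-1)/j!$. Hence the prescribed values have probability proportional to
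\begin{equation}\label{eq:cornerlaw}
\prod_{k<l\le a}(t_k-t_l)\prod_{k\le a}w(t_k),\qquad w(t)\propto t(t+1)\cdots(t+n-a-1)\,(1-p)^t .
\end{equation}
For $p=1/2$, $w$ is the law of $1$ plus a sum of $n-a+1$ independent geometric variables of mean $1$ and variance $2$. Multiplying positions by $p$ and letting $p\to0$ gives the Poisson environment. There \eqref{eq:cornerlaw} becomes a density, with the Gamma weight $w(t)\propto t^{n-a}e^{-t}$.

In both cases the local limit theorem shows that the rescaled weights converge, locally uniformly, to \eqref{eq:guedensity}. No mass escapes, because all prescribed entries lie between $t_a$ and $t_1$ and every moment of the standardised $w$ is bounded in $n$.
\end{proof}

The limit $p\to0$ of \eqref{eq:law} shows that, in the Poisson environment, $P_{<z}$ has density $e^{-nz}d_n(\nu)$ on the tableaux of shape $\nu$. So it is uniform given its shape, and the shape is a Markov chain in $z$. By the hook-content formula, this chain adds a box $\square$ of content $c$ at rate
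\begin{equation}\label{eq:rate}
d_n(\nu+\square)/d_n(\nu)=(n+c)\,\mu_\nu(c).
\end{equation}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

Let $\sigma=\sqrt{2n}$. For $x\in\R$, put $S_n^x=(P^x-n)/\sigma$, where $P^x$ is the tableau of $[\fl{\sigma x},\infty)\times[0,n)$. By Lemma \ref{lem:corner}, $S_n^x-x$ converges in law to $T$. We shall prove that
\begin{equation}\label{eq:goal}
(S_n^x)_{x\in\R}\longrightarrow(T^x)_{x\in\R}\quad\text{in finite-dimensional distributions.}
\end{equation}
We first relate negative sources to positive ones. We then show that the route of a source $x>0$ crosses row $k$ near column $x\sqrt k$. Finally, we show that the rows above row $k$ can be discarded.

Put $B^*_{j,i}=1-B_{i,j}$; this field has the law of $B$. For a rectangle $Q$, let $Q^*$ be the transposed rectangle with the weights $B^*$. Let $\widetilde S_n^x$ be defined from $B^*$ as $S_n^x$ is from $B$.

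\begin{lemma}\label{lem:dual}
Let $Q=[i_1,i_2)\times[j_1,j_2)$ have height $h$ and finite width $w$. For $k\le h$ and $r\le w$, the box $(k,r)$ belongs to the tableau of $Q$ if and only if the box $(r,k)$ does not belong to the tableau of $Q^*$. Moreover, $F(i_1,j_1;i_2,j_2-1)$ is the length of row $1$ of the tableau of $Q$.
\end{lemma}

\begin{proof}
Call the graph of a nondecreasing (nonincreasing) map $[i_1,i_2)\to[j_1,j_2)$ a rising (falling) track. The increasing subsequences of the word of $Q$ are the sets of ones on a falling track. The chains of $Q^*$ are the sets of zeros of $B$ on a rising track.

A union of $q\le h$ tracks of one kind is contained in a union of $q$ disjoint tracks of that kind. To see this, sort the maps pointwise as $f_1\le\dots\le f_q$, replace $f_l$ successively by $\max(f_l,f_{l-1}+1)$, and then truncate $f_l$ at $j_2-1-q+l$.

A set with $q$ sites in each column is a union of $q$ rising (falling) tracks exactly when the number of its sites above any given height is nondecreasing (nonincreasing) from column to column. So the complements of unions of $q$ disjoint rising tracks are the unions of $h-q$ disjoint falling tracks.

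Let $\nu$ and $\tilde\nu$ be the shapes of the tableaux of $Q$ and $Q^*$. Greene's theorem now gives two expressions for the least number of ones on $q$ disjoint rising tracks:
$$qw-(\tilde\nu'_1+\dots+\tilde\nu'_q)=\nu_{h-q+1}+\dots+\nu_h .$$
The case $q=1$ is the second claim. Taking differences gives $\tilde\nu'_k=w-\nu_{h+1-k}$, which is the first.
\end{proof}

Say that a sequence of rectangles $Q_n=[i_1,i_2)\times[j_1,j_2)$ has \emph{type} $(x,y)$ if $i_1,j_1,i_2-n,j_2-n$ are $O(\sqrt n)$, $(i_1-j_1)/\sigma\to x$ and $(i_2-j_2)/\sigma\to y$.

\begin{lemma}\label{lem:type}
If $Q_n$ and $Q_n'$ have the same type, then $\PP(\delta_r(Q_n)=\delta_r(Q'_n))\to1$ for every $r$. Hence, with probability tending to one, a fixed box $(k,r)$ belongs to both tableaux or to neither.
\end{lemma}

\begin{proof}
Fix $\epsilon>0$, put $m=\fl{n^{3/4}}$, and let
$$\widehat Q_n=\big[-m+\fl{\sigma(x-\epsilon)},\ n+m+\fl{\sigma(y+\epsilon)}\big)\times[-m,n+m).$$
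The parts of $\widehat Q_n$ to the south-west and to the north-east of $Q_n$ are rectangles of height asymptotic to $m$. Their widths exceed their heights by $(\epsilon+o(1))\sigma$, which is much larger than $\sqrt m$. By Lemma \ref{lem:corner} and \eqref{eq:greene}, with probability tending to one each contains $r$ disjoint full chains. On that event, concatenating chains gives $\delta_r(\widehat Q_n)\le\delta_r(Q_n)$.

The two sides are integers. They converge in law to $\delta_r(T;y-x+2\epsilon)$ and $\delta_r(T;y-x)$, and the first of these laws tends to the second as $\epsilon\to0$. Therefore $\limsup_n\PP(\delta_r(\widehat Q_n)\ne\delta_r(Q_n))$ tends to zero with $\epsilon$. The same holds for $Q'_n$ with the same $\widehat Q_n$. The last claim follows because the box $(k,r)$ is missing exactly when $k\le\delta_r-\delta_{r-1}$.
\end{proof}

The rectangles
$$[\fl{\sigma x},n+\fl{\sigma y})\times[0,n)\qquad\text{and}\qquad[0,n)\times[\fl{-\sigma x},n+\fl{-\sigma y})$$
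both have type $(x,y)$. Apply Lemma \ref{lem:type} to this pair and Lemma \ref{lem:dual} to the second rectangle. With probability tending to one, $S_n^x(k,r)<\fl{\sigma y}/\sigma$ holds if and only if $\widetilde S_n^{-x}(r,k)\ge\fl{-\sigma y}/\sigma$. Since $y$ is arbitrary and the entries are tight,
\begin{equation}\label{eq:mirror}
S_n^x(k,r)+\widetilde S_n^{-x}(r,k)\longrightarrow0\quad\text{in probability.}
\end{equation}

We turn to the location of routes. For an array $S$, let $H_r(S;t)$ be the largest value of $v_1$ over all sequences $v_1<\dots<v_r<t$ with $v_i$ in column $i$ of $S$, or $-\infty$ if there is no such sequence. Put
$$\Xi_r(t)=t-H_r(T;t).$$
A threshold depends on rows far from the corner of the tableau. The next lemma shows that its law can nevertheless be read from the corner.

\begin{lemma}\label{lem:reverse}
In either setting of Lemma \ref{lem:corner}, suppose that $(z_n-n)/\sigma\to t$, with $z_n$ an integer in the Bernoulli case. Then $\xi_r(z_n)/\sigma\to\Xi_r(t)$ in law.
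\end{lemma}

\begin{proof}
Write $z=z_n$, and let $\omega$ be the word of the environment restricted to $(0,z)$. Reverse $\omega$ and replace each letter $c$ by $z-c$ to obtain $\hat\omega$. This is the word of the environment rotated by a half-turn, so it has the law of $\omega$. By Greene's theorem the tableaux of $\omega$ and $\hat\omega$ have the same shape, and so do the tableaux of the words $\omega\,u$ and $(z-u)\,\hat\omega$.

Row insertion of $u$ into the tableau of $\omega$ therefore creates the same box as column insertion of $z-u$ into the tableau $\hat P$ of $\hat\omega$ \cite[Appendix A.2]{Ful}. In each column, column insertion bumps the least entry that exceeds the incoming one. So it passes beyond column $r$ exactly when $z-u<H_r(\hat P;z)$. Hence
$$\xi_r(z)\stackrel{d}{=}z-\max\{H_r(P;z),0\}.$$
Almost surely the columns of $T$ decrease to $-\infty$, and its entries differ from each other and from $t$. So near $(T,t)$ the function $H_r$ depends continuously on finitely many entries, and Lemma \ref{lem:corner} applies.
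\end{proof}

We may therefore estimate $\Xi_r$ in the Poisson environment and use the estimate in the Bernoulli one.

\begin{proposition}\label{prop:key}
For all $\alpha,\epsilon>0$ there is a constant $C$ such that, for all $L\ge1$ and all integers $1\le r\le\alpha L$,
$$\PP\big(|\Xi_r(-2L)-r/L|\ge\epsilon\big)\le CL^{-1/3}.$$
\end{proposition}

\begin{proof}
We may assume that $L$ is large. We work in the Poisson environment, with $L$ and $r$ fixed and $n\to\infty$. The idea is that the transition measure gives both the mean threshold, by \eqref{eq:MS}, and the growth rates of the shape, by \eqref{eq:rate}. Averaging over time then reduces the problem to the crude estimate \eqref{eq:edge}.

Put $z(t)=n+\sqrt n\,t$ and $\xi(t)=\xi_r(z(t))/\sqrt n$, and let $\nu=\nu(t)$ be the shape of $P_{<z(t)}$. The next box of column $i$ has content $c_i=i-1-\nu'_i$. Define
$$a_i(t)=n+c_i,\qquad m_i(t)=\frac{z(t)}{\sqrt n}\,\mu_\nu(c_i),\qquad M(t)=\sum_{i\le r}m_i(t),\qquad V(t)=\sum_{i\le r}\frac{m_i(t)}{r+1-i},$$
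with $m_i=0$ if that box is not addable. We have $a_1<a_2<\cdots$. By \eqref{eq:rate}, $a_i(t)$ jumps down by one at rate $a_i(t)m_i(t)\,n/z(t)$.

We claim that
\begin{equation}\label{eq:moments}
\E[\xi(t)\mid\nu(t)]=M(t),\qquad\operatorname{Var}(\xi(t)\mid\nu(t))\le M(t)V(t).
\end{equation}
The first identity is \eqref{eq:MS}. The variance vanishes if there is no addable box beyond column $r$. Otherwise, let $j>r$ be the first column beyond $r$ with an addable box. The last box of column $j-1$ is removable and has content $b=j-1-\nu'_r$, so $b-c_i\ge r+1-i$ for $i\le r$. By \eqref{eq:kerov}, for each $c\in J$,
$$\sum_{c'\notin J}\frac{\mu_\nu(c')}{c'-c+1}\le\sum_{c'\notin J}\frac{\mu_\nu(c')}{c'-b}=\sum_{i\le r}\frac{\mu_\nu(c_i)}{b-c_i}\le\sum_{i\le r}\frac{\mu_\nu(c_i)}{r+1-i}.$$
Substituting this into \eqref{eq:MS} proves \eqref{eq:moments}.

Fix $\eta\in(0,1/2)$, to be chosen in terms of $\alpha$ and $\epsilon$. Let $I=[t_0,t_1]$ be either of the intervals
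$$I_-=[-2(1+\eta)L,\,-2L],\qquad I_+=[-2L,\,-2(1-\eta)L].$$
Let $\mathcal E$ be the event that $|4a_i(t)/t^2-1|\le\eta^2$ for all $i\le r$ and $t\in\{t_0,t_1\}$. We have $a_i(t)=i-1+\#\{k:P(k,i)\ge z(t)\}$. By Lemma \ref{lem:corner}, this converges in law to the largest $a$ for which $\G_a$ has fewer than $i$ eigenvalues below $t$. Use \eqref{eq:edge} to bound $a_1$ from below and $a_r$ from above, noting that $r=O(L)$ while $a$ is of order $L^2$. This gives
\begin{equation}\label{eq:good}
\limsup_n\PP(\mathcal E^c)\le Ce^{-cL^2}.
\end{equation}

Let $\chi(t)$ be the indicator that $a_1(t)\ge L^2/8$ and $a_r(t)\le4L^2$. It is a function of $\nu(t)$. Since the $a_i$ are monotone, on $\mathcal E$ we have $\chi=1$ throughout $I$. Let $N_i$ be the sum of $\chi(t-)/a_i(t-)$ over the jump times $t\in I$ of $a_i$. It has at most $4L^2$ nonzero terms, each at most $8/L^2$, so $N_i\le32$. Its compensator is $\int_I\chi\,m_i\,(n/z)\,dt$, and $n/z\to1$ uniformly on $I$. Two columns never jump together, so for large $n$,
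\begin{equation}\label{eq:mart}
\E\int_I\chi\,m_i\,dt\le33,\qquad
\E\Big(\sum_{i\le r}N_i-\int_I\chi M\,\frac nz\,dt\Big)^2\le\frac{256\,r}{L^2}.
\end{equation}
By \eqref{eq:moments}, the Cauchy-Schwarz inequality and the first bound in \eqref{eq:mart},
$$\E\int_I\chi\,|\xi-M|\,dt\le\Big(\E\int_I\chi M\,dt\Big)^{1/2}\Big(\E\int_I\chi V\,dt\Big)^{1/2}\le33\sqrt{r(1+\log r)}.$$
Combining this with \eqref{eq:mart}, and using $|I|=2\eta L$ and $r\le\alpha L$, we obtain
\begin{equation}\label{eq:average}
\limsup_n\ \E\bigg[\mathbf 1_{\mathcal E}\,\frac1{|I|}\Big|\int_I\xi\,dt-\sum_{i\le r}N_i\Big|\bigg]\le CL^{-1/3}.
\end{equation}

On $\mathcal E$, and for $L\ge1/\eta$, we have with absolute implied constants
$$N_i=\sum_{a_i(t_1)<a\le a_i(t_0)}\frac1a=2\log\frac{t_0}{t_1}+O(\eta^2)=2\eta+O(\eta^2).$$
Choose $\eta$ so small that $|I|^{-1}\sum_{i\le r}N_i$ is within $\epsilon/4$ of $r/L$ on $\mathcal E$. Since $\xi$ is nondecreasing, $\xi(-2L)$ lies between its averages over $I_-$ and $I_+$. So \eqref{eq:good}, \eqref{eq:average} and Markov's inequality give
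$$\limsup_n\PP\big(|\xi(-2L)-r/L|>\epsilon/2\big)\le CL^{-1/3}.$$
Lemma \ref{lem:reverse} completes the proof.
\end{proof}

We return to the Bernoulli environment. For $x>0$, let $\rho_n^x(k)$ be the column in which the route of $\fl{\sigma x}$ in $P^0$ meets row $k$. It is nondecreasing in $k$.

\begin{lemma}\label{lem:loc}
If $0<\alpha<x<\beta$, there is a constant $C$ such that, for all $k$,
$$\liminf_n\PP\big(\ce{\alpha\sqrt k}<\rho_n^x(k)\le\ce{\beta\sqrt k}\big)\ge1-Ck^{-1/6}.$$
\end{lemma}

\begin{proof}
Choose $\eta\in(0,1)$ with $\alpha/(1-\eta)<x<\beta/(1+\eta)$, and take $k$ large. Put $L_\pm=(1\pm\eta)\sqrt k$, $z_\pm=\fl{n-2\sigma L_\pm}$, $r_-=\ce{\alpha\sqrt k}$ and $r_+=\ce{\beta\sqrt k}$. By Lemma \ref{lem:corner} and \eqref{eq:edge2}, outside an event of limiting probability at most $Ce^{-ck}$ we have
$$P^0(k,r_+)>z_+\qquad\text{and}\qquad P^0(k,r_-)<z_-.$$
Suppose that these inequalities hold.

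If $\rho_n^x(k)>r_+$, the route first exceeds $z_+$ in row $k$ or earlier, and hence in a column beyond $r_+$. Thus $\xi_{r_+}(z_+)\le\fl{\sigma x}$. If $\rho_n^x(k)\le r_-$, the route is still below $z_-$ in row $k$, so the new box for $z_-$ lies in the first $r_-$ columns. Thus $\xi_{r_-}(z_-)>\fl{\sigma x}$.

As $k\to\infty$ we have $r_+/L_+\to\beta/(1+\eta)>x$ and $r_-/L_-\to\alpha/(1-\eta)<x$. By Lemma \ref{lem:reverse} and Proposition \ref{prop:key}, each of the two events has probability at most $Ck^{-1/6}$ in the limit $n\to\infty$.
\end{proof}

The last ingredient is deterministic. It says that many distinct routes shield the last $k$ lines from the others. Write $A^{[k]}=(A_k,\dots,A_1)$.

\begin{lemma}\label{lem:sandwich}
Let $A$ be an environment with infinite lines, and let $u_0<\dots<u_q$ be numbers that are not points of $A$. Suppose that their routes satisfy $\gamma_0(k)<\dots<\gamma_q(k)$. Let $r\le q$ and $s\le t$.
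\begin{enumerate}
\item[(i)] If $s\ge\gamma_q(k)$, then $\delta_r(A;u_0,t)\le\delta_r(A^{[k]};s,t)$.
\item[(ii)] If $s\le\gamma_0(k)$ and $\delta_r(A;u_q,t)<q$, then $\delta_r(A^{[k]};s,t)\le\delta_r(A;u_q,t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Routes that meet stay together, so the $\gamma_i$ are distinct on every line $d\ge k$. In case (i), their parts on the lines $n,\dots,k+1$ lie in $[u_0,s)$. Attach $r$ of these parts to optimal chains for $\delta_r(A^{[k]};s,t)$. No further line is missed, which proves (i).

For (ii), note that
\begin{equation}\label{eq:interlace}
\gamma_{i-1}(d)<\gamma_i(d+1),\qquad k\le d\le n,
\end{equation}
since otherwise the two routes would meet on line $d$. Consider a chain in $[u_q,t)$ that misses fewer than $q$ lines. Define its position at $d$ to be its last point on the lines $n,\dots,d$, or $u_q$ if it has none.

If $d>k$ and the chain misses $l$ of the lines $n,\dots,d$, then its position at $d$ is at least $\gamma_{q-l}(d)$. This follows by downward induction on $d$, using the definition of a route when the chain visits line $d$ and \eqref{eq:interlace} when it does not. So the position at $k+1$ is at least $\gamma_1(k+1)>\gamma_0(k)\ge s$. Optimal chains for $\delta_r(A;u_q,t)$ therefore restrict to disjoint chains of $A^{[k]}$ in $[s,t)$, which proves (ii).
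\end{proof}

We can now prove \eqref{eq:goal}. Let $\D\supset\Q$ be a countable set, symmetric about zero, that contains any prescribed finite set of sources. The entries of $S_n^x$ and $\widetilde S_n^x$ are tight by Lemma \ref{lem:corner}. The $\rho_n^x(k)$ and their counterparts for $B^*$ are tight by Lemma \ref{lem:loc} and monotonicity in $k$. From any subsequence, extract a further one along which all these variables, with $x\in\D$, converge jointly. By Skorokhod's theorem we may assume that they converge almost surely.

Call the limits $S^x$, $\widetilde S^x$ and $\rho^x(k)$. Each $S^x-x$ has the law of $T$, and we write $T=S^0$. By \eqref{eq:mirror},
\begin{equation}\label{eq:mirror2}
\widetilde S^{-x}=(S^x)^*.
\end{equation}
Since the entries of $T$ are distinct, $\gamma^x(k)=T(k,\rho^x(k))$ is an upper branch. Apply Lemma \ref{lem:loc} and the Borel-Cantelli lemma along $k=l^7$, and interpolate by monotonicity in $k$. This shows that almost surely
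\begin{equation}\label{eq:slope}
\lim_{k\to\infty}\rho^x(k)/\sqrt k=x\qquad\text{for all positive }x\in\D .
\end{equation}

Fix $0<x_-<x<x_+$ in $\D$, a rational $y$ and an integer $r\ge1$. Let $q$ be an integer exceeding both $r$ and $\delta_r(S^{x_+};y)$. Choose $q+1$ points of $\D\cap[x_-,x)$ beginning with $x_-$, and $q+1$ points of $\D\cap(x,x_+]$ ending with $x_+$. By \eqref{eq:slope}, for all large $k$ the branches of these points meet row $k$ in distinct columns, with the first group to the left of column $\ce{x\sqrt k}$ and the second group to its right. Also $\theta_k(x)<y$ for large $k$.

Fix such a $k$. For large $n$, the same statements hold for the routes in $S_n^0$. Apply Lemma \ref{lem:sandwich} with $A=S_n^0$, $s=S_n^0(k,\ce{x\sqrt k})$ and $t=y$, using part (i) for the first group and part (ii) for the second. By \eqref{eq:isom},
$$\delta_r\big(S_n^0;\fl{\sigma x_\pm}/\sigma,\,y\big)=\delta_r(S_n^{x_\pm};y),$$
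and this equals $\delta_r(S^{x_\pm};y)$ for large $n$. The quantity $\delta_r(A^{[k]};s,y)$ depends only on the relative order of $y$ and finitely many entries, so it equals $\delta_r(T^{x,k};y)$ for large $n$. We conclude that, almost surely, for all large $k$,
\begin{equation}\label{eq:squeeze}
\delta_r(S^{x_-};y)\le\delta_r(T^{x,k};y)\le\delta_r(S^{x_+};y).
\end{equation}

The integer $\delta_r(S^{x'};y)$ is nondecreasing in $x'\in\D$, because this is true before the limit, and it has the law of $\delta_r(T;y-x')$. Its monotone limits as $x'\uparrow x$ and $x'\downarrow x$ therefore have the same law as $\delta_r(S^x;y)$, so they equal it almost surely. Hence \eqref{eq:squeeze} gives $\delta_r(T^{x,k};y)=\delta_r(S^x;y)$ for all large $k$. This holds for every $r$ and every rational $y$, so $T^{x,k}\to S^x$ entry by entry.

Thus $T^x$ exists and equals $S^x$ for $x>0$. Its almost sure existence depends only on the law of $T$, not on the coupling. The same argument applies to $B^*$, for which $\widetilde S^0=T^*$ by \eqref{eq:mirror2}. It gives $\widetilde S^{x}=(T^*)^x$ for $x>0$, and then \eqref{eq:mirror2} and \eqref{eq:Tx} give $S^{-x}=T^{-x}$. All subsequential limits agree, which proves \eqref{eq:goal}. In particular, $T^x-x$ has the law of $T$.

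By Lemma \ref{lem:dual}, $\mathcal F_n(x,y)\ge a$ exactly when the box $(1,a)$ belongs to the tableau of the rectangle $[\fl{\sigma x},n+\fl{\sigma y})\times[0,n+1)$. By Lemma \ref{lem:type}, with probability tending to one this is equivalent to $S_n^x(1,a)<\fl{\sigma y}/\sigma$. Since $T^x(1,a)$ has a density, Theorem \ref{thm:main} follows from \eqref{eq:goal}.

It remains to prove Corollary \ref{cor:flow}. Translate the weights horizontally by $\fl{\sigma x}$. The integers $\fl{\sigma(x+x')}-\fl{\sigma x}$ and $\fl{\sigma x'}$ differ by at most one, and by Lemma \ref{lem:type} this has no effect in the limit. So \eqref{eq:goal} gives
$$\big(\Phi_x(T),\Phi_{x+x'}(T)\big)\stackrel d=\big(T,\Phi_{x'}(T)\big).$$
On the right, the second coordinate is the image of the first under the measurable map $\Phi_{x'}$. The same therefore holds almost surely on the left.

\section{Proof of Theorem \ref{thm:forest}}

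We keep the coupling from the end of Section \ref{sec:main}, and write $\psi(x)=T^x(1,1)$ for $x\in\D$.

We begin with (c). By \eqref{eq:greene}, $P^x(1,1)$ is the last point of the leftmost full chain to the right of $\fl{\sigma x}$. This chain consists of the ones met by the lattice walk from $(\fl{\sigma x},0)$ that steps right at zeros and up at ones. So $P^x(1,1)$ is within one of the column in which the walk reaches height $n$.

With $i+j$ as time and $i-j$ as position, these walks are simple random walks that move independently until they meet and then coalesce. They start at times $O(\sqrt n)$, and they reach height $n$ at times $2n+O(\sqrt n)$ in probability. Divide time by $2n$ and position by $\sigma$. The invariance principle for finitely many coalescing walks \cite{Arr} shows that $S_n^x(1,1)$ converges to $\phi(x)$ in finite-dimensional distributions. With \eqref{eq:goal}, this proves (c).

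It follows that almost surely $\psi$ is nondecreasing, tends to $+\infty$, and has locally finite range. It is also constant on a neighbourhood in $\D$ of each point of $\D$, because $\PP(\phi(x-\epsilon)=\phi(x+\epsilon))\to1$ as $\epsilon\to0$.

By the mirror symmetry in \eqref{eq:Tx}, it suffices to prove the remaining claims for upper branches. For $x>0$, equation \eqref{eq:isom} with $r=1$ shows that the route of $\fl{\sigma x}$ in $P^0$ also ends at $P^x(1,1)$. So the branch $\gamma^x$ has root $\psi(x)$, and it has slope $x$ by \eqref{eq:slope}. The first column $\gamma^0(k)=T(k,1)$ is a branch of slope $0$ with root $\psi(0)$, and it is the leftmost upper branch.

If two upper branches satisfy $\gamma(k)\le\gamma'(k)$, then $\gamma(l)\le\gamma'(l)$ for all $l\le k$. Hence, of any two upper branches, one lies weakly to the left of the other in every row. Comparing a branch with the $\gamma^x$ shows that it has a slope $u\in[0,\infty]$, and that its root $v$ satisfies
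\begin{equation}\label{eq:root}
v\ge\psi(0),\qquad v\ge\psi(x)\ \text{ for }x<u,\qquad v\le\psi(x)\ \text{ for }x>u\qquad(x\in\D).
\end{equation}
Since $\psi$ is unbounded, $u$ is finite, which proves (a). If $u\in\D$, then $\psi$ is constant near $u$ and so $v=\psi(u)$. As $\D$ may contain any prescribed point, this proves (b).

For (d), take $\D=\Q$. We must rule out a branch $\gamma$ of irrational slope $u$ whose root $v$ lies outside $\psi(\Q)$. Suppose that there is one. By \eqref{eq:root} and local finiteness, there is a rational $y>v$ with $\psi(x)>y$ for all rational $x>u$. For these $x$ we have $\mathcal F(x,y)=0$.

Now take rationals $0<x<x'<u$. The branches $\gamma^{x'}$ and $\gamma$ have distinct roots $\psi(x')<v$, so they are disjoint. Both have slope greater than $x$. For large $k$, their first $k$ points therefore form two disjoint full chains of $(R_k,\dots,R_1)$ in $[\theta_k(x),y)$. By \eqref{eq:greene}, $T^{x,k}(1,2)<y$, and in the limit $\mathcal F(x,y)\ge2$. Since $\mathcal F(x,y)$ is nonincreasing in $x$, it follows that $\mathcal F(x,y)\ne1$ for every $x\in\Q$.

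For each fixed $y$, this last event has probability zero. Indeed, rotating the weights by a half-turn shows that
$$\big(F(i,0;m,n)\big)_{i\le m}\stackrel d=\big(F(0,0;m-i,n)\big)_{i\le m}.$$
By Theorem \ref{thm:main}, with Lemma \ref{lem:type} to absorb the rounding, $(\mathcal F(x,y))_{x\in\Q}$ has the law of $(\mathcal F(0,y-x))_{x\in\Q}$. The latter equals $1$ whenever $\lambda_{\max}(\G_1)<y-x<\lambda_{\max}(\G_2)$, and almost surely this holds for some rational $x$. A union bound over rational $y$ proves (d).

Finally, Corollary \ref{cor:pf} follows from (d) and the known description of $\phi(\Q)$. Its Pfaffian structure and its empty-interval probabilities are Theorem 2 and display (20) of \cite{TZ}. Thinning it with probability $1/2$ gives annihilating Brownian motions at time one \cite[Sections 2.1 and 2.3]{TZ}. By \cite[Corollary 4]{TZ}, their positions divided by $\sqrt2$ have the limiting law of the real eigenvalues of the real Ginibre ensemble.

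\begin{thebibliography}{99}\small

\bibitem{AGZ} G.~Anderson, A.~Guionnet and O.~Zeitouni. \emph{An Introduction to Random Matrices}. Cambridge University Press, 2010.

\bibitem{Arr} R.~Arratia. \emph{Coalescing Brownian motions on the line}. PhD thesis, University of Wisconsin, 1979.

\bibitem{Bar} Yu.~Baryshnikov. GUEs and queues. \emph{Probab. Theory Related Fields} 119, 2001.

\bibitem{BBO} P.~Biane, P.~Bougerol and N.~O'Connell. Littelmann paths and Brownian paths. \emph{Duke Math. J.} 130, 2005.

\bibitem{DOV} D.~Dauvergne, J.~Ortmann and B.~Vir\'ag. The directed landscape. \emph{Acta Math.} 229, 2022.

\bibitem{DS} D.~Dauvergne and F.~Syed. Down-the-middle isometries for the Airy and KPZ sheets. arXiv:2609.26902.

\bibitem{DV} D.~Dauvergne and B.~Vir\'ag. The directed landscape from Brownian motion. Preprint, 2024.

\bibitem{Ful} W.~Fulton. \emph{Young Tableaux}. Cambridge University Press, 1997.

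\bibitem{GTW} J.~Gravner, C.~Tracy and H.~Widom. Limit theorems for height fluctuations in a class of discrete space and time growth models. \emph{J. Stat. Phys.} 102, 2001.

\bibitem{Joh} K.~Johansson. Discrete orthogonal polynomial ensembles and the Plancherel measure. \emph{Ann. of Math.} 153, 2001.

\bibitem{JN} K.~Johansson and E.~Nordenstam. Eigenvalues of GUE minors. \emph{Electron. J. Probab.} 11, 2006.

\bibitem{Ker} S.~Kerov. Transition probabilities of continual Young diagrams and the Markov moment problem. \emph{Funct. Anal. Appl.} 27, 1993.

\bibitem{KOR} W.~K\"onig, N.~O'Connell and S.~Roch. Non-colliding random walks, tandem queues, and discrete orthogonal polynomial ensembles. \emph{Electron. J. Probab.} 7, 2002.

\bibitem{MMS} M.~Marciniak, \L.~Ma\'slanka and P.~\'Sniady. Poisson limit of bumping routes in the Robinson-Schensted correspondence. \emph{Probab. Theory Related Fields} 181, 2021.

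\bibitem{MS} M.~Marciniak and P.~\'Sniady. Cumulants of threshold for Schensted row insertion into random tableaux. arXiv:2407.06213.

\bibitem{NY} M.~Noumi and Y.~Yamada. Tropical Robinson-Schensted-Knuth correspondence and birational Weyl group actions. \emph{Adv. Stud. Pure Math.} 40, 2004.

\bibitem{OR} A.~Okounkov and N.~Reshetikhin. The birth of a random matrix. \emph{Mosc. Math. J.} 6, 2006.

\bibitem{Rah} M.~Rahman. The transition between order to disorder in the Sepp\"al\"ainen-Johansson model. arXiv:2610.22557.

\bibitem{RVV} J.~Ransford, B.~Vet\H o and B.~Vir\'ag. The dynamical Sepp\"al\"ainen-Johansson model and the Brownian web landscape. arXiv:2611.16599.

\bibitem{RS} D.~Romik and P.~\'Sniady. Jeu de taquin dynamics on infinite Young tableaux and second class particles. \emph{Ann. Probab.} 43, 2015.

\bibitem{RS2} D.~Romik and P.~\'Sniady. Jeu de taquin forests and the inverse infinite RSK correspondence. arXiv:2607.24018.

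\bibitem{Sep} T.~Sepp\"al\"ainen. Exact limiting shape for a simplified model of first-passage percolation on the plane. \emph{Ann. Probab.} 26, 1998.

\bibitem{Sta} R.~Stanley. \emph{Enumerative Combinatorics}, Volume 2. Cambridge University Press, 1999.

\bibitem{TZ} R.~Tribe and O.~Zaboronski. Pfaffian formulae for one dimensional coalescing and annihilating systems. \emph{Electron. J. Probab.} 16, 2011. arXiv:1009.4565.

\bibitem{VV} B.~Vet\H o and B.~Vir\'ag. The geometry of coalescing random walks, the Brownian web distance and KPZ universality. 2026.

\bibitem{War} J.~Warren. Dyson's Brownian motions, intertwining and interlacing. \emph{Electron. J. Probab.} 12, 2007.

\end{thebibliography}

\end{document}
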